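\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem*{NPTheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\VV}{\mathscr{V}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\len}{len}

\title[The radius theorem at infinity]{Linear, analytic and rational perturbations in the radius theorem at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

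\begin{document}

\begin{abstract}
In finite dimensions, the radius of metric regularity at infinity under Lipschitz perturbations is known to be the reciprocal of the regularity modulus. We prove that it is attained by a perturbation $L\Phi$, where $L$ is linear of rank one and $\Phi\colon\R^n\to\R^{n+1}$ is an analytic mapping fixed once and for all. We characterize the mappings $\Phi$ with this property and identify the least dimension of a linear space of perturbations that gives the radius. In Banach spaces, the radius formula holds with $C^k$ or analytic perturbations as soon as the domain carries one such perturbation that is nontrivial at infinity. For semi-algebraic mappings it holds with rational perturbations.
\end{abstract}

\maketitle

\section{Introduction}

A radius theorem identifies the size of the smallest perturbation that makes a well-posed problem ill-posed. For metric regularity, the model result is due to Dontchev, Lewis and Rockafellar \cite{DLR}: at a point of the graph of a closed mapping between finite-dimensional spaces, the radius is the reciprocal of the regularity modulus, and \emph{linear} perturbations of rank one suffice to compute it. Background can be found in \cite{DRbook,Ioffe,Mordukhovich,RW}.

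In infinite dimensions the class of perturbations matters. Ioffe \cite{Ioffe2} showed that the formula can fail for linear perturbations, even in Hilbert spaces. For Lipschitz perturbations it was proved by Ioffe \cite{Ioffe1} for continuous single-valued mappings, and by Gfrerer and Kruger \cite{GK} for set-valued mappings between Asplund spaces.

Our subject is metric regularity \emph{at infinity}, a notion from \cite{KPNN}. Here the perturbations form the space $\FF(X,Y)$ of all $f\colon X\to Y$ that tend to $0$ at infinity and are Lipschitz outside a ball. Nguyen and Pham \cite[Theorem~3.2]{NP} obtained the next result; the notation is explained in Section~\ref{S2}.

\begin{NPTheorem}[Nguyen--Pham]
If $F\colon X\rightrightarrows Y$ is a closed-graph mapping between Euclidean spaces and $\bar y\in J(F)$, then
\begin{equation}\label{radius}
\inf_{f\in\FF(X,Y)}\{\lip f(\infty)\mid \reg(F+f)(\infty,\bar y)=\infty\}=\frac1{\reg F(\infty,\bar y)},
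\end{equation}
and it is enough to use Lipschitz mappings that are locally of rank one. In Banach spaces the inequality ``$\geqslant$'' holds.
\end{NPTheorem}

The perturbation constructed in \cite{NP} is a nonsmooth infinite sum of bumps whose positions depend on $F$. Thus the reduction to one small linear class, which is the strongest part of the theorem in \cite{DLR}, has been missing at infinity. Linear mappings themselves cannot serve, because they do not tend to $0$. We supply this reduction, and we also prove the equality \eqref{radius} in infinite dimensions with smooth perturbations.

\subsection*{Contributions}
\begin{enumerate}[{\rm(i)}]
\item Fix $\Phi\in\FF(\R^n,\R^N)$. The formula
\[
\inf_{L\ \mathrm{linear}}\{\|L\|\mid \reg(F+L\Phi)(\infty,\bar y)=\infty\}=\frac1{\reg F(\infty,\bar y)}
\]
holds for all $F$ and $\bar y$ if and only if $\Phi$ asymptotically preserves the lengths of curves. The infimum, if positive and finite, is then attained in rank one. Such a $\Phi$ exists exactly when $N\geqslant n$, and a $C^1$ or analytic one exactly when $N\geqslant n+1$ (Theorem~\ref{Tlin}). An explicit example with $N=2n$ is
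\begin{equation}\label{explicit}
\Phi(x)=\frac1{\beta(x)}\big(\cos(\beta(x)x_i),\,\sin(\beta(x)x_i)\big)_{i=1}^n,\qquad \beta(x):=\log(e+\|x\|^2).
\end{equation}

\item The least dimension of a linear subspace of $\FF(\R^n,\R^m)$ that can replace $\FF(\R^n,\R^m)$ in \eqref{radius} equals a number $d(n,m)$ defined by linear algebra alone. It is $n$ for $m=1$. For $m=n$, it is $n$ precisely when $n\in\{1,2,4,8\}$ (Theorem~\ref{Tdim}).

\item Let $X$ be a Banach space and $k\in\{1,2,\dots,\infty,\omega\}$, where $C^\omega$ means real analytic. Either all $C^k$ perturbations on $X$ vanish outside a ball, or \eqref{radius} holds with $C^k$ perturbations for every Banach space $Y$ (Theorem~\ref{Tsmooth}). In particular, analytic perturbations suffice on Hilbert spaces.

\item If $F$ is semi-algebraic, a finite infimum in \eqref{radius} is attained by a rational function without real poles times a fixed vector (Theorem~\ref{Trat}).
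\end{enumerate}

The analogue of (iii) at a finite point is false. There a $C^1$ perturbation acts like its derivative, so the counterexample of \cite{Ioffe2} applies.

Section~\ref{S2} expresses the modulus at infinity through moduli at finite points. Sections~\ref{S3}, \ref{S4} and \ref{S5} treat linear, smooth and rational perturbations, respectively. Strong regularity is discussed in Section~\ref{S6}, and Section~\ref{S7} contains closing remarks.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
The letters $X,Y$ stand for nonzero real Banach spaces, and $\R^n$ carries the Euclidean norm. Open balls are written $\B_r(x)$, with $\B_r:=\B_r(0)$. The operator $\langle x^*,\cdot\rangle v$ is written $x^*\otimes v$. We agree that $1/0=\inf\emptyset=\infty$ and $1/\infty=0$.

The Lipschitz constant of $f$ is $\Lip f$. The limits of the Lipschitz constants of $f$ on $\B_r(x)$ as $r\to0$, and on $X\setminus\B_R$ as $R\to\infty$, are $\lip f(x)$ and $\lip f(\infty)$. If $f$ tends to $0$ at infinity, then
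\begin{equation}\label{liploc}
\lip f(\infty)=\limsup_{\|x\|\to\infty}\lip f(x).
\end{equation}
Indeed, the difference quotients of far points at distance at least $1$ tend to $0$, and closer points are joined by a segment that stays far from the origin.

For $F\colon X\rightrightarrows Y$ and $(x_0,y_0)\in\gph F$, the modulus $\reg F(x_0,y_0)$ is the infimum of all $\kappa>0$ such that
\begin{equation}\label{MR}
\dist(x,F^{-1}(y))\leqslant\kappa\dist(y,F(x))
\end{equation}
for $(x,y)$ near $(x_0,y_0)$. If it is finite, $F$ is \emph{(metrically) regular} at $(x_0,y_0)$. If moreover $F^{-1}$ has a single-valued localization around $(y_0,x_0)$, then $F$ is \emph{strongly regular} there.

We write $(x,y)\to(\infty,\bar y)$ when $\|x\|\to\infty$ and $y\to\bar y$. The set $J(F)$ consists of those $\bar y$ for which some sequence in $\gph F$ tends to $(\infty,\bar y)$.

\begin{definition}[see \cite{KPNN,NP}]
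For $\bar y\in J(F)$, let $\reg F(\infty,\bar y)$ be the infimum of all $\kappa>0$ for which there are $R,r>0$ such that \eqref{MR} holds whenever $\|x\|>R$, $y\in\B_r(\bar y)$ and $\dist(y,F(x))<r$. If it is finite, $F$ is \emph{(metrically) regular at} $(\infty,\bar y)$.
\end{definition}

Both at finite points and at infinity we put $\rg:=1/\reg$. A pair $(F,\bar y)$ is \emph{admissible} if $\bar y\in J(F)$ and $\gph F\cap\{\|x\|\geqslant R\}$ is closed for some $R$. Adding a member of $\FF(X,Y)$ to $F$ preserves admissibility.

\subsection{Facts at finite points}
The regular normal cone $\widehat N_S(p)$ to a set $S$ at $p\in S$ consists of all $p^*$ with $\langle p^*,p'-p\rangle\leqslant o(\|p'-p\|)$ for $p'\in S$. In finite dimensions, $x^*\in D^*F(x,y)(y^*)$ means that $(x^*,-y^*)$ is a limit of regular normals to $\gph F$ at points tending to $(x,y)$. Besides Ekeland's variational principle, we use the following results, in which $\gph F$ is locally closed at $(x_0,y_0)$.

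\begin{enumerate}[(K1)]
\item The number $\reg F(x_0,y_0)$ is the infimum of all $\kappa$ such that $\dist(x,F^{-1}(y'))\leqslant\kappa\|y-y'\|$ for $(x,y)\in\gph F$ near $(x_0,y_0)$ and $y'$ near $y_0$ \cite{DRbook,Ioffe}.

\item If $g$ is Lipschitz around $x_0$, then
\[
\rg(F+g)(x_0,y_0+g(x_0))\geqslant\rg F(x_0,y_0)-\lip g(x_0).
\]
If $F$ is strongly regular at $(x_0,y_0)$ and the right side is positive, then $F+g$ is strongly regular at $(x_0,y_0+g(x_0))$ \cite{DLR,DR}.

\item In Euclidean spaces,
\[
\rg F(x_0,y_0)=\inf\{\|x^*\|\mid x^*\in D^*F(x_0,y_0)(y^*),\ \|y^*\|=1\},
\]
and the infimum is attained if finite. If $g$ is $C^1$, then
\[
D^*(F+g)(x_0,y_0+g(x_0))(y^*)=D^*F(x_0,y_0)(y^*)+Dg(x_0)^Ty^*.
\]
These are the Mordukhovich criterion and the sum rule \cite{Mordukhovich,RW}.

\item Let $S$ be a closed subset of an Asplund space, and let a convex Lipschitz function $\varphi$ attain its minimum over $S$ at $p$. For each $\epsilon>0$ there are $p_1\in S\cap\B_\epsilon(p)$, $p_2\in\B_\epsilon(p)$ and $p^*\in\partial\varphi(p_2)$ with $\dist(-p^*,\widehat N_S(p_1))<\epsilon$. This is a case of the fuzzy sum rule \cite[Theorem~2.33]{Mordukhovich}.
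\end{enumerate}

\subsection{From finite points to infinity}
The first proposition rests on a standard local-to-global use of Ekeland's principle; compare \cite{Ioffe}.

\begin{proposition}[localization]\label{Ploc}
Let $(F,\bar y)$ be admissible. Then $\reg F(\infty,\bar y)$ is the infimum of all $\kappa>0$ for which there are $R,r>0$ such that
\begin{equation}\label{Aubin}
\dist(x,F^{-1}(y'))\leqslant\kappa\|y-y'\|\quad\text{if } y\in F(x),\ \|x\|>R,\ y,y'\in\B_r(\bar y).
\end{equation}
Moreover,
\begin{equation}\label{limsup}
\reg F(\infty,\bar y)=\limsup_{\gph F\ni(x,y)\to(\infty,\bar y)}\reg F(x,y).
\end{equation}
If this number is finite, then $F^{-1}(y)$ is unbounded for all $y$ near $\bar y$.
\end{proposition}

\begin{proof}
If the condition in the definition holds with $(\kappa,R,r)$, then \eqref{Aubin} holds with $(\kappa,R,r/2)$. Conversely, assume \eqref{Aubin}, and let $\|x\|>R$, $y'\in\B_{r/2}(\bar y)$ and $\dist(y',F(x))<r/2$. Taking the infimum in \eqref{Aubin} over $y\in F(x)\cap\B_{r/2}(y')$ gives \eqref{MR} at $(x,y')$. This proves the first claim, and ``$\geqslant$'' in \eqref{limsup} follows by (K1).

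Now let $\kappa$ exceed the right side of \eqref{limsup}. Choose $R,r$ so that the graph is closed over $\{\|x\|\geqslant R\}$ and $\reg F(x,y)<\kappa$ at its points with $\|x\|\geqslant R$ and $y\in\B_r(\bar y)$. Let $\|x\|>R+2\kappa r$ and $y\in F(x)$, where $y,y'\in\B_r(\bar y)$ are distinct. Put $T:=\|y'-y\|$, $v:=(y'-y)/T$ and
\[
S:=\{(u,t)\mid 0\leqslant t\leqslant T,\ \|u-x\|\leqslant\kappa t,\ y+tv\in F(u)\}.
\]
This set is closed and contains $(x,0)$. Ekeland's principle gives $(u,t)\in S$ with
\[
t'-t\leqslant\tfrac12\max\{\|u'-u\|/\kappa,\,|t'-t|\}\quad\text{for all }(u',t')\in S.
\]
If $t<T$, regularity at $(u,y+tv)$ provides, for small $\delta>0$, a point $(u',t+\delta)\in S$ with $\|u'-u\|\leqslant\kappa\delta$. Then $\delta\leqslant\delta/2$, which is impossible. Hence $t=T$ and $\dist(x,F^{-1}(y'))\leqslant\kappa T$. This proves \eqref{limsup}.

Finally, if $\gph F\ni(x_j,y_j)\to(\infty,\bar y)$ and $y\in\B_r(\bar y)$, then \eqref{Aubin} shows that $\dist(x_j,F^{-1}(y))$ stays bounded. So $F^{-1}(y)$ is unbounded.
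\end{proof}

Combining \eqref{limsup} with (K2), we recover the estimate of \cite[Proposition~3.3]{NP}:
\begin{equation}\label{LG}
\rg(F+f)(\infty,\bar y)\geqslant\rg F(\infty,\bar y)-\lip f(\infty)\qquad\text{for } f\in\FF(X,Y).
\end{equation}

In finite dimensions the next proposition follows from \eqref{limsup} and \cite{DLR}. We restrict $F$ to the preimage of a line, so that nothing has to be assumed about $Y$.

\begin{proposition}\label{Prank}
Let $X$ be Asplund, let $(F,\bar y)$ be admissible, and let $\rho:=\rg F(\infty,\bar y)<\infty$. There are points $\gph F\ni(x_j,y_j)\to(\infty,\bar y)$ and bounded operators $A_j$ of rank at most one such that $\|A_j\|\to\rho$ and $F+A_j$ is not regular at $(x_j,y_j+A_jx_j)$.
\end{proposition}

\begin{proof}
Fix $\rho<\mu<\sigma<\sigma'$. Condition \eqref{Aubin} fails for $\kappa=1/\mu$. So there are $(x,y)\in\gph F$ and $y'$, with $\|x\|$ arbitrarily large and $y,y'$ arbitrarily close to $\bar y$, such that
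\[
\dist(x,F^{-1}(y'))>T/\mu,\qquad T:=\|y-y'\|>0.
\]
Put $v:=(y-y')/T$. The closed set
\[
S:=\{(u,t)\mid t\geqslant0,\ \|u-x\|\leqslant T/\mu,\ y'+tv\in F(u)\}
\]
contains $(x,T)$, and $t>0$ on $S$. Apply Ekeland's principle to the function $t$ on $S$, starting at $(x,T)$, with the metric $\max\{\sigma\|u-u'\|,|t-t'|/2\}$. We obtain $(u_0,t_0)\in S$ with $0<t_0\leqslant T$, $\|u_0-x\|\leqslant T/\sigma<T/\mu$ and
\[
t_0-t\leqslant\max\{\sigma\|u-u_0\|,\,|t-t_0|/2\}\quad\text{on }S.
\]
Hence $(u_0,t_0)$ minimizes $t+\sigma\|u-u_0\|$ on $S$, and the first two constraints defining $S$ are inactive near it.

By (K4) and a normalization, there are $(u_1,t_1)\in S$ arbitrarily close to $(u_0,t_0)$ and $(x^*,-1)\in\widehat N_S(u_1,t_1)$ with $\|x^*\|<\sigma'$. With $z:=y'+t_1v$, this reads
\begin{equation}\label{normal}
\langle x^*,u-u_1\rangle-t\leqslant o(\|u-u_1\|+|t|)\quad\text{when } z+tv\in F(u).
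\end{equation}
Let $A:=-x^*\otimes v$, and suppose that $F+A$ is regular at $(u_1,z+Au_1)$. For small $s>0$ there is then $u$ with $\|u-u_1\|=O(s)$ and $z+Au_1-sv\in F(u)+Au$. This means $z+tv\in F(u)$ for $t=\langle x^*,u-u_1\rangle-s$. Now \eqref{normal} gives $s\leqslant o(s)$, a contradiction.

Letting $\sigma'\downarrow\rho$, we get the required sequences with $\limsup\|A_j\|\leqslant\rho$. By (K2), $\|A_j\|\geqslant\rg F(x_j,y_j)$, so $\liminf\|A_j\|\geqslant\rho$ by \eqref{limsup}.
\end{proof}

\section{Linear perturbations}\label{S3}

In this section $n,m\geqslant1$ are fixed and $F\colon\R^n\rightrightarrows\R^m$. A \emph{curve} is a Lipschitz mapping of a compact interval, and $\len$ denotes its length.

\begin{definition}
For $\Phi\in\FF(\R^n,\R^N)$ put
\[
\ell(\Phi):=\lim_{R\to\infty}\inf\Big\{\frac{\len(\Phi\circ\gamma)}{\len\gamma}\ \Big|\ \gamma\text{ is a nonconstant curve in }\R^n\setminus\B_R\Big\}.
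\]
We call $\Phi$ \emph{length preserving at infinity} if $\ell(\Phi)=\lip\Phi(\infty)=1$. For an admissible pair, let
\[
\rad_\Phi F(\infty,\bar y):=\inf\{\|L\|\mid L\in\R^{m\times N},\ F+L\Phi\text{ is not regular at }(\infty,\bar y)\}.
\]
\end{definition}

\begin{theorem}[linear radius theorem at infinity]\label{Tlin}
Let $\Phi\in\FF(\R^n,\R^N)$. The equality
\begin{equation}\label{linrad}
\rad_\Phi F(\infty,\bar y)=\frac1{\reg F(\infty,\bar y)}
\end{equation}
holds for all admissible pairs if and only if $\Phi$ is length preserving at infinity. In that case the infimum, when finite, is attained at a matrix $L$ of rank at most one, and $L\Phi$ attains the infimum in \eqref{radius}.

Such a mapping $\Phi$ exists if and only if $N\geqslant n$. It can be chosen of class $C^1$ if and only if $N\geqslant n+1$, and then it can be chosen real analytic.
\end{theorem}

One may also ask about linear families of any other form. Call a linear subspace $\VV\subset\FF(\R^n,\R^m)$ \emph{sufficient} if \eqref{radius} holds for all admissible pairs with $f$ restricted to $\VV$. Let $d(n,m)$ be the least dimension of a linear space $\mathscr A\subset\R^{m\times n}$ with the following property:
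\begin{equation}\label{trans}
\text{for all unit }u\in\R^n,\ w\in\R^m,\text{ some }A\in\mathscr A\text{ has }\|A\|=1\text{ and }Au=w.
\end{equation}

\begin{theorem}[smallest spaces of perturbations]\label{Tdim}
\leavevmode
\begin{enumerate}[{\rm(i)}]
\item The least dimension of a sufficient space is $d(n,m)$. We have $d(n,1)=n$, and $d(n,n)=n$ if and only if $n\in\{1,2,4,8\}$.
\item Let $\VV\subset\FF(\R^n,\R^m)$ be a linear subspace with $\dim\VV<n$, or with $\dim\VV=n$ and $\VV\subset C^1$. There is a closed-graph mapping $F$ with $\reg F(\infty,0)=1$ such that $F+f$ is regular at $(\infty,0)$ for every $f\in\VV$.
\item For $m=1$, the least dimension of a sufficient space of $C^1$ functions, or of analytic functions, is $n+1$.
\end{enumerate}
\end{theorem}

Four propositions lead to these theorems. The first computes $\rad_\Phi$ for an arbitrary $\Phi$; for structured radii of conic systems, compare \cite{Lewis}.

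Let $\reg_\Phi F(\infty,\bar y)$ be the infimum of all $\kappa>0$ for which there are $C,R,r>0$ with this property: whenever $y\in F(x)$, $\|x\|>R$ and $y,y'\in\B_r(\bar y)$, some $x'\in F^{-1}(y')$ satisfies
\begin{equation}\label{regPhi}
\|\Phi(x')-\Phi(x)\|\leqslant\kappa\|y-y'\|\quad\text{and}\quad\|x'-x\|\leqslant C\|y-y'\|.
\end{equation}

\begin{proposition}[exact formula]\label{Pexact}
For every $\Phi\in\FF(\R^n,\R^N)$ and every admissible pair,
\[
\rad_\Phi F(\infty,\bar y)=\frac1{\reg_\Phi F(\infty,\bar y)}.
\]
If this number is finite, there are a vector $a\in\R^N$ with this norm and a unit vector $w\in\R^m$ such that $F+L\Phi$ is not regular at $(\infty,\bar y)$ whenever $L^Tw=a$.
\end{proposition}

\begin{proof}
Choose $R_0$ so that, over $\{\|x\|\geqslant R_0\}$, the graph of $F$ is closed and $\Phi$ has a Lipschitz constant $\Lambda$. For $H\colon\R^n\rightrightarrows\R^m$ define $H^\Phi\colon\R^n\times\R^N\rightrightarrows\R^m$ by
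\[
H^\Phi(x,z):=\begin{cases}H(x)&\text{if }\|x\|\geqslant R_0\text{ and }z=\Phi(x),\\ \emptyset&\text{otherwise.}\end{cases}
\]
A superscript $\eta>0$ on a modulus refers to the norm $\eta\|x\|+\|z\|$. For this norm, the operator $(B,L)\colon(x,z)\mapsto Bx+Lz$ has norm $\max\{\|B\|/\eta,\|L\|\}$. Also,
\[
F^\Phi+(B,L)=(F+B+L\Phi)^\Phi.
\]
By (K1), at points of $\gph H$ with $\|x\|>R_0$,
\begin{equation}\label{bilip}
\eta\reg H(x,y)\leqslant\reg^\eta H^\Phi\big((x,\Phi(x)),y\big)\leqslant(\eta+\Lambda)\reg H(x,y).
\end{equation}
Condition \eqref{regPhi} gives \eqref{Aubin} for $F^\Phi$ with constant $\kappa+\eta C$. Conversely, \eqref{Aubin} for $F^\Phi$ with constant $\kappa$ gives \eqref{regPhi} with $C=\kappa/\eta$. Therefore
\[
\sigma:=\frac1{\reg_\Phi F(\infty,\bar y)}=\sup_{\eta>0}\rg^\eta F^\Phi(\infty,\bar y).
\]

Let $\|L\|<\sigma$, and pick $\eta$ with $\|L\|<\rg^\eta F^\Phi(\infty,\bar y)$. Apply \eqref{limsup} to $F^\Phi$, then (K2) with $g=(0,L)$, and then \eqref{bilip}. It follows that $\reg(F+L\Phi)(x,y+L\Phi(x))$ stays bounded as $(x,y)\to(\infty,\bar y)$ in $\gph F$. Since $L\Phi$ tends to $0$, \eqref{limsup} shows that $F+L\Phi$ is regular at $(\infty,\bar y)$. Thus $\rad_\Phi F(\infty,\bar y)\geqslant\sigma$.

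Now let $\sigma<\infty$. For each $j$ apply Proposition~\ref{Prank} to $F^\Phi$ with $\eta=1/j$. We get $\gph F\ni(x_j,y_j)\to(\infty,\bar y)$ and matrices with
\[
\max\{j\|B_j\|,\|L_j\|\}\leqslant\sigma+1/j
\]
such that $F^\Phi+(B_j,L_j)$ is not regular at the point of its graph corresponding to $(x_j,y_j)$. Regularity does not depend on the choice of norms, so (K3) gives unit vectors $w_j$ with
\[
-(B_j^Tw_j,L_j^Tw_j)\in D^*F^\Phi\big((x_j,\Phi(x_j)),y_j\big)(w_j).
\]
Along a subsequence, $w_j\to w$ and $L_j^Tw_j\to a$, where $\|a\|\leqslant\sigma$.

Let $L^Tw=a$. The matrices $L_j':=L+w_j(L_j^Tw_j-L^Tw_j)^T$ tend to $L$ and satisfy $(L_j')^Tw_j=L_j^Tw_j$. By (K3) and \eqref{bilip}, $F+B_j+L_j'\Phi$ is not regular at the point corresponding to $(x_j,y_j)$. Hence (K2) gives
\[
\rg(F+L\Phi)(x_j,y_j+L\Phi(x_j))\leqslant\|B_j\|+\Lambda\|L_j'-L\|\to0.
\]
By \eqref{limsup}, $F+L\Phi$ is not regular at $(\infty,\bar y)$. The choice $L=wa^T$ yields $\sigma\leqslant\rad_\Phi F(\infty,\bar y)\leqslant\|a\|\leqslant\sigma$.
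\end{proof}

\begin{proposition}\label{Plength}
Let $\Phi\in\FF(\R^n,\R^N)$ and let $(F,\bar y)$ be admissible. If $F$ is regular at $(\infty,\bar y)$, then
\[
\ell(\Phi)\reg F(\infty,\bar y)\leqslant\reg_\Phi F(\infty,\bar y)\leqslant\lip\Phi(\infty)\reg F(\infty,\bar y).
\]
Otherwise $\reg_\Phi F(\infty,\bar y)=\infty$.
\end{proposition}

\begin{proof}
The right inequality and the last claim follow by comparing \eqref{Aubin} with \eqref{regPhi}. For the left inequality, let $0<l<\ell(\Phi)$ and let \eqref{regPhi} hold with $\kappa,C,R,r$. Enlarge $R$ so that, outside $\B_R$, the graph is closed, $\Phi$ is Lipschitz, and $\len(\Phi\circ\gamma)\geqslant l\len\gamma$ for all curves.

Let $y\in F(x)$, $\|x\|>R+2Cr$ and $y,y'\in\B_r(\bar y)$. Put $T:=\|y-y'\|$ and $y_t:=(1-t)y+ty'$. For each integer $q$, repeated use of \eqref{regPhi} gives $x_0=x,x_1,\dots,x_q$, all within distance $CT$ of $x$, with
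\[
y_{i/q}\in F(x_i),\qquad\|x_{i+1}-x_i\|\leqslant CT/q,\qquad\|\Phi(x_{i+1})-\Phi(x_i)\|\leqslant\kappa T/q.
\]
The polygonal curves on $[0,1]$ through these points are $CT$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a curve $\gamma$ outside $\B_R$. In the limit, $\gamma(0)=x$, $y'\in F(\gamma(1))$ and $\Lip(\Phi\circ\gamma)\leqslant\kappa T$. Therefore
\[
l\dist(x,F^{-1}(y'))\leqslant l\len\gamma\leqslant\len(\Phi\circ\gamma)\leqslant\kappa T.
\]
Thus $\reg F(\infty,\bar y)\leqslant\kappa/l$, and the claim follows.
\end{proof}

We next show that both bounds are attained. By Rademacher's theorem, $D\Phi$ exists almost everywhere outside a ball, and it is bounded there. Let $\MM(\Phi)$ be the set of matrices $M$ such that, for every $j$, the set
\[
\Omega_j(M):=\{x\mid\|x\|>j,\ \|D\Phi(x)-M\|<1/j\}
\]
has positive measure. This is the decreasing intersection of the essential ranges of $D\Phi$ on $\{\|x\|>j\}$. Hence it is nonempty and compact, and \eqref{liploc} gives
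\begin{equation}\label{maxM}
\max\{\|M\|\mid M\in\MM(\Phi)\}=\lip\Phi(\infty).
\end{equation}
Given a unit vector $w\in\R^m$, a \emph{test mapping} is a closed-graph mapping $F$ with $0\in J(F)$, $\reg F(\infty,0)=1$ and $F(x)+w^\perp=F(x)$ for all $x$.

\begin{proposition}\label{Ptest}
Let $\Phi\in\FF(\R^n,\R^N)$ and let $w\in\R^m$ be a unit vector.
\begin{enumerate}[{\rm(i)}]
\item For $M\in\MM(\Phi)$ and a unit vector $u\in\R^n$, there is a test mapping with $\reg_{L\Phi}F(\infty,0)=\|LMu\|$ for every matrix $L$ with $N$ columns.
\item There is a test mapping with $\reg_\Phi F(\infty,0)=\ell(\Phi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose we are given unit-speed curves $\gamma_j\colon[0,T_j]\to\R^n$ tending uniformly to infinity, and sets $E_j\subset[0,T_j]$ of positive measure. Passing to subarcs, assume $T_j\leqslant j^{-2}$.

Let $c_j$ run through $\gamma_j$, starting at time $0$, with speed $1$ on $E_j$ and speed $1/j$ elsewhere. This takes time at most $1/j$. Extend $c_j$ to $\R$ by constants; then $\Lip c_j=1$. Keep an infinite set $I$ of indices for which the curves are at mutual distances greater than $1$, and define
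\[
F(x):=\{y\in\R^m\mid x=c_j(\langle w,y\rangle)\text{ for some }j\in I\}.
\]
The graph is a locally finite union of closed sets, and $0\in J(F)$. For every Euclidean-valued $\Psi\in\FF$ we have, with limits along $I$,
\[
\reg F(\infty,0)=\limsup\Lip c_j=1,\qquad\reg_\Psi F(\infty,0)=\limsup\Lip(\Psi\circ c_j).
\]
Here ``$\leqslant$'' follows by choosing $x'$ on the same curve as $x$. For ``$\geqslant$'', take $y=tw$, $y'=t'w$ and $x=c_j(t)$ with $t,t'\in[0,1/j]$. If $j>C$, the only point of $F^{-1}(y')$ that can lie within distance $C|t-t'|$ of $x$ is $c_j(t')$.

The slow parts of $c_j$ contribute $O(1/j)$ to $\Lip(\Psi\circ c_j)$. Hence
\begin{equation}\label{ess}
\reg_\Psi F(\infty,0)=\limsup_{j\in I}\ \operatorname*{ess\,sup}_{E_j}\|(\Psi\circ\gamma_j)'\|.
\end{equation}

(i) By Fubini's theorem, some unit segment $\gamma_j$ with direction $u$ meets $\Omega_j(M)$ on a parameter set $E_j$ of positive measure. Apply \eqref{ess} to $\Psi=L\Phi$.

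(ii) For large $j$ choose $\gamma_j$ outside $\B_j$ with $\len(\Phi\circ\gamma_j)<(\ell(\Phi)+1/j)T_j$. The set $E_j$ on which $\|(\Phi\circ\gamma_j)'\|<\ell(\Phi)+1/j$ has positive measure. So \eqref{ess} gives $\reg_\Phi F(\infty,0)\leqslant\ell(\Phi)$, and Proposition~\ref{Plength} gives equality.
\end{proof}

It remains to decide in which dimensions $\Phi$ exists. The bounded length-preserving mappings used below are classical; see \cite{Gromov}.

\begin{proposition}\label{Pexist}
\leavevmode
\begin{enumerate}[{\rm(i)}]
\item Let $\Phi\in\FF(\R^n,\R^N)$. If $N<n$, or if $N=n$ and $\Phi$ is $C^1$, then $\ell(\Phi)=0$.
\item There are a locally Lipschitz mapping $\R^n\to\R^n$ and an analytic mapping $\R^n\to\R^{n+1}$ that are length preserving at infinity. The mapping \eqref{explicit} also has this property.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Propositions~\ref{Plength} and \ref{Ptest}(i), $\ell(\Phi)\leqslant\|Mu\|$ for all $M\in\MM(\Phi)$ and all unit vectors $u$. This settles the case $N<n$.

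Let $N=n$ and let $\Phi$ be $C^1$. For $z\ne0$ the set $\Phi^{-1}(z)$ is bounded, so $\Phi$ is not regular at $(\infty,0)$ by Proposition~\ref{Ploc}. By \eqref{limsup} and (K3), the least singular value of $D\Phi(x_j)$ tends to $0$ along some sequence with $\|x_j\|\to\infty$. A cluster point $M$ of $D\Phi(x_j)$ is singular, and $M\in\MM(\Phi)$ because $D\Phi$ is continuous.

(ii) Let $P\colon\R^n\to\R^N$ be bounded and preserve the length of every curve. With $\beta$ from \eqref{explicit}, put
\[
\Phi(x):=P(\beta(x)x)/\beta(x).
\]
Then $\Phi$ tends to $0$ at infinity. Let $\gamma$ have unit speed, and set $b:=\beta\circ\gamma$ and $z:=b\gamma$. Almost everywhere,
\[
(\Phi\circ\gamma)'=\frac{(P\circ z)'}{b}-\frac{b'P(z)}{b^2},\qquad\|(P\circ z)'\|=\|z'\|=\|b\gamma'+b'\gamma\|.
\]
Since $\|\nabla\beta(x)\|\leqslant1$ and $\|x\|\,\|\nabla\beta(x)\|\leqslant2$, we obtain
\[
\big|\,\|(\Phi\circ\gamma)'\|-1\big|\leqslant\frac2b+\frac{\sup\|P\|}{b^2}.
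\]
Together with \eqref{liploc}, this shows that $\Phi$ is length preserving at infinity.

The choice $P(x)=(\cos x_i,\sin x_i)_{i=1}^n$ gives \eqref{explicit}. For $N=n$ take $P(x)=(\dist(x_i,2\mathbb Z))_{i=1}^n$. It preserves lengths because $\dist(\cdot,2\mathbb Z)$ has slope $\pm1$ off $\mathbb Z$, while a Lipschitz function $g$ of one variable has $g'=0$ almost everywhere on $g^{-1}(\mathbb Z)$.

For $N=n+1$ we use the Nash--Kuiper theorem \cite{Kuiper,Nash}: a closed Riemannian $n$-manifold that embeds smoothly in $\R^{n+1}$ has a $C^1$ isometric embedding there. Applied to the flat torus, it gives a periodic $C^1$ mapping $P$, hence a $C^1$ mapping $\Phi$. By Whitney's approximation theorem \cite{Whitney}, there is an analytic $\widetilde\Phi$ with
\[
\|\widetilde\Phi(x)-\Phi(x)\|+\|D\widetilde\Phi(x)-D\Phi(x)\|<(1+\|x\|)^{-1}\quad\text{for all }x.
\]
Then $\widetilde\Phi$ is length preserving at infinity as well.
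\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlin}]
If $\Phi$ is length preserving at infinity, Propositions~\ref{Pexact} and \ref{Plength} give \eqref{linrad}, with minimizer $L=wa^T$. Since $\lip(L\Phi)(\infty)\leqslant\|L\|$, estimate \eqref{LG} shows that $L\Phi$ is a minimizer in \eqref{radius}.

Conversely, Proposition~\ref{Ptest} and \eqref{maxM} provide test mappings for which $\rad_\Phi F(\infty,0)$ equals $1/\lip\Phi(\infty)$ and $1/\ell(\Phi)$, respectively. So \eqref{linrad} forces both numbers to be $1$. The claims about $N$ follow from Proposition~\ref{Pexist}, after adding zero components if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tdim}]
(i) Let $\mathscr A$ satisfy \eqref{trans}, and let $\Phi\colon\R^n\to\R^n$ be length preserving at infinity. We check that $\{A\Phi\mid A\in\mathscr A\}$ is sufficient. By \eqref{LG}, only pairs with $0<\rho:=\rg F(\infty,\bar y)<\infty$ need attention. Take $a,w$ from Proposition~\ref{Pexact}, so that $\|a\|=\rho$. Choose $A\in\mathscr A$ with $\|A\|=1$ and $A(a/\rho)=w$. Then $\|A^Tw\|\leqslant1$ and $\langle A^Tw,a/\rho\rangle=1$, whence $(\rho A)^Tw=a$. So $f=\rho A\Phi$ destroys regularity, and $\lip f(\infty)\leqslant\rho$.

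Conversely, let $\VV$ be sufficient, with basis $f_1,\dots,f_q$. Put $\Phi:=(f_1,\dots,f_q)$ and fix $M=(M_1,\dots,M_q)\in\MM(\Phi)$. For $f=\sum\lambda_if_i$ let $A_f:=\sum\lambda_iM_i$. Then $A_f\in\MM(f)$, so $\|A_f\|\leqslant\lip f(\infty)$.

Given unit vectors $u,w$, take $F$ from Proposition~\ref{Ptest}(i). For $f\in\VV$ and $\psi:=\langle w,f\rangle$ we have
\[
F+f=F+\psi w,\qquad\reg_\psi F(\infty,0)=|\langle w,A_fu\rangle|.
\]
By Proposition~\ref{Pexact}, $F+f$ can fail to be regular at $(\infty,0)$ only if $|\langle w,A_fu\rangle|\geqslant1$. By sufficiency, for each $\epsilon>0$ there is such an $f$ with $\|A_f\|\leqslant1+\epsilon$. Compactness yields $A\in\mathscr A:=\{A_f\mid f\in\VV\}$ with $\|A\|=1=\langle w,Au\rangle$, and then $Au=w$. Hence $\mathscr A$ satisfies \eqref{trans}, and $q\geqslant d(n,m)$.

For $m=1$, condition \eqref{trans} forces $\mathscr A$ to contain every row vector. Now let $m=n$. Under \eqref{trans}, the map $A\mapsto Au$ is onto for each unit $u$, so $\dim\mathscr A\geqslant n$. If equality holds, these maps are bijective, and \eqref{trans} gives $\|Au\|=\|A\|\,\|u\|$ for all $A\in\mathscr A$ and all $u$. Identifying $\mathscr A$ with $\R^n$ through one of them, we get a bilinear product on $\R^n$ with $\|x\cdot u\|=\|x\|\,\|u\|$. Conversely, the left multiplications of such a product satisfy \eqref{trans}. By Hurwitz's theorem \cite{Hurwitz}, such a product exists exactly for $n\in\{1,2,4,8\}$.

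(ii) Fix a unit vector $w$ and a basis $f_1,\dots,f_q$ of $\VV$; if $\VV=\{0\}$, any test mapping will do. For $\Psi:=(\langle w,f_i\rangle)_{i=1}^q$, Proposition~\ref{Pexist}(i) gives $\ell(\Psi)=0$. By Propositions~\ref{Ptest}(ii) and \ref{Pexact}, some test mapping has $\rad_\Psi F(\infty,0)=\infty$. Each $F+f$ with $f\in\VV$ has the form $F+L\Psi$, so it is regular at $(\infty,0)$.

(iii) This follows from (ii) and Theorem~\ref{Tlin}.
\end{proof}

\section{Smooth and analytic perturbations in Banach spaces}\label{S4}

We return to Banach spaces and fix $k\in\{1,2,\dots,\infty,\omega\}$. Smoothness is meant in the Fr\'echet sense. Perturbations with bounded support have no effect at infinity, which suggests the following condition.

\begin{definition}
The space $X$ has property $(S_k)$ if $\FF(X,\R)$ contains a $C^k$ function with unbounded support.
\end{definition}

\begin{theorem}[smooth radius theorem at infinity]\label{Tsmooth}
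Let $X$ and $Y$ be Banach spaces.
\begin{enumerate}[{\rm(i)}]
\item Suppose that $X$ has $(S_k)$. Then \eqref{radius} holds for all admissible pairs, and remains true with $f$ restricted to class $C^k$. More precisely, if $\rho:=\rg F(\infty,\bar y)<\infty$, there is a single $f\in\FF(X,Y)$ of class $C^k$ with $\lip f(\infty)=1$ and
\begin{equation}\label{profile}
\rg(F+tf)(\infty,\bar y)=\max\{\rho-|t|,0\}\quad\text{for all }t\in\R.
\end{equation}
If $\dim Y<\infty$, then $f$ can be taken to be a scalar function times a fixed vector.
\item Suppose that $X$ fails $(S_k)$. Then every $C^k$ member of $\FF(X,Y)$ has bounded support, and so none of them destroys regularity at infinity.
\end{enumerate}
\end{theorem}

We prepare the proof with two propositions. A \emph{bump} is a nonzero real function with bounded support.

\begin{proposition}\label{Pbump}
If $X$ has $(S_k)$, then $X$ is Asplund, and for every sequence $(x_j)$ there is $\theta\in\FF(X,\R)$ of class $C^k$ with $\theta(x_j)\ne0$ for all $j$. For $k\ne\omega$, property $(S_k)$ is equivalent to the existence of a Lipschitz $C^k$ bump.
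\end{proposition}

\begin{proof}
Let $\theta_0$ be a function as in $(S_k)$, with $D\theta_0$ bounded on $\{\|x\|>R\}$. Pick $x_0$ with $\|x_0\|>R+2$ and $\theta_0(x_0)\ne0$. Let $\chi\colon\R\to[0,1]$ be $C^\infty$, with compact support in $\R\setminus\{0\}$ and $\chi(\theta_0(x_0))=1$. Then $b_0:=\chi\circ\theta_0$ is a $C^1$ bump, and a space with such a bump is Asplund \cite[Chapter~II]{DGZ}.

If $k=\omega$, the zero set of $\theta_0$ is closed and nowhere dense. By Baire's theorem, some translate of $\theta_0$ vanishes at none of the $x_j$.

Let $k\ne\omega$, so that $b_0$ is $C^k$. Take a unit functional $x^*$ with $\langle x^*,x_0\rangle=\|x_0\|$. Let $\alpha$ be its supremum on $\{b_0\ne0\}$, and choose $p$ in this set with $\langle x^*,p\rangle>\alpha-1$. Put
\[
b(x):=b_0(p+x)\,b_0(p-x).
\]
If $b(x)\ne0$, then
\[
\langle x^*,p\pm x\rangle=2\langle x^*,p\rangle-\langle x^*,p\mp x\rangle>\alpha-2>R.
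\]
So $Db$ is bounded on $\{b\ne0\}$. It vanishes on $\{b=0\}$, because $b\geqslant0$. Thus $b$ is a Lipschitz $C^k$ bump.

Finally, let $b$ be any Lipschitz $C^k$ bump. After translating and squaring it, we have $b\geqslant0$ and $b(0)>0$. The function $\theta(x):=\sum_{i\geqslant1}2^{-i}b(x/i)$ is positive, Lipschitz, and tends to $0$ at infinity. Each derivative of $b$ of finite order at most $k$ is bounded near $0$. Hence a tail of the correspondingly differentiated series converges uniformly on any given ball, and $\theta$ is $C^k$.
\end{proof}

For example, Hilbert spaces have $(S_\omega)$, as shown by $\exp(-\|x\|^2)$. So do the spaces $L_p$ with $p$ an even integer, by $\exp(-\|x\|^p)$. By the results on smooth norms and bumps in \cite{DGZ}, reflexive spaces and spaces with separable dual have $(S_1)$, and $c_0$ has $(S_\infty)$. If $p\in[1,\infty)$ is not an even integer, then $\ell_p$ has $(S_k)$ exactly for the integers $k<p$.

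Adding up localized rank-one pieces is an idea from \cite{Ioffe1,GK}, also used in \cite{NP}. Analytic pieces cannot have disjoint supports, so we localize with Gaussian factors along the level sets of one function.

\begin{proposition}\label{Pinterp}
Let $\theta\in\FF(X,\R)$ be $C^k$, let $\|x_j\|\to\infty$, and suppose that $0<|\theta(x_{j+1})|\leqslant|\theta(x_j)|/2$ for all $j$. Let $a_j\in X^*$ and $v_j\in Y$ satisfy $\|a_j\|\leqslant1=\|v_j\|$. There is $f\in\FF(X,Y)$ of class $C^k$, with values in the closed span of the $v_j$, such that
\[
\lip f(\infty)\leqslant1\quad\text{and}\quad\|Df(x_j)-a_j\otimes v_j\|\to0.
\]
\end{proposition}

\begin{proof}
Put $h:=\theta^2$. Both $h$ and $Dh$ tend to $0$ at infinity, so $h\leqslant1$ and $\|Dh\|\leqslant1$ on some set $U=\{\|x\|>R\}$. Let $\tau_j:=h(x_j)$. Since $\tau_{j+1}\leqslant\tau_j/4$, the intervals $I_j:=(\tau_j/2,3\tau_j/2)$ are pairwise disjoint. Choose unit functionals $e_j$ with $\langle e_j,x_j\rangle=\|x_j\|$, and numbers $\mu_j\geqslant1$ with
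\[
\frac6{\tau_j\sqrt{\mu_j}}+\exp(-\mu_j\tau_j^2/4)\leqslant2^{-j}.
\]
Define
\[
g_j(x,s):=\frac{s}{\tau_j\mu_j}\exp\Big(-\mu_j\big[(s-\tau_j)^2+\langle e_j,x-x_j\rangle^2\big]\Big)\sin\big(\mu_j\langle a_j,x-x_j\rangle\big),
\]
and put $\xi_j(x):=g_j(x,h(x))$ and $f:=\sum_j\xi_jv_j$. Since $|\xi_j|\leqslant2^{-j}h$, we have $\|f\|\leqslant h$.

\emph{Smoothness.} Complexify $X$ and $Y$ so that real functionals keep their norms. Each $g_j$ extends to an entire function. Let $x,s$ be complex with $\|x\|,|s|\leqslant c$, and let $\|x_j\|\geqslant c$. The real part of the square bracket is then at least $(\|x_j\|-c)^2-2c^2$, and the sine has modulus at most $\exp(\mu_jc)$. So $|g_j|\leqslant2^{-j}c$ on this set for all large $j$. Therefore $G:=\sum g_jv_j$ is entire and may be differentiated term by term. It follows that $f=G(\cdot,h(\cdot))$ is $C^k$ and $Df=\sum D\xi_j\otimes v_j$.

\emph{Derivatives.} Write
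\[
p_j:=\langle a_j,x-x_j\rangle,\qquad q_j:=(h-\tau_j)^2+\langle e_j,x-x_j\rangle^2,\qquad W_j:=\exp(-\mu_jq_j).
\]
Then
\[
D\xi_j=\frac h{\tau_j}W_j\cos(\mu_jp_j)\,a_j+\frac{W_j\sin(\mu_jp_j)}{\tau_j\mu_j}\,Dh-\frac h{\tau_j}W_j\sin(\mu_jp_j)\,Dq_j.
\]
In particular $D\xi_j(x_j)=a_j$. On $U$ we have $\|Dq_j\|\leqslant4\sqrt{q_j}$, $\sqrt{q_j}\,W_j\leqslant\mu_j^{-1/2}$ and $h/\tau_j\leqslant1+\sqrt{q_j}/\tau_j$. These give two estimates on $U$:
\begin{align}
\|D\xi_j\|&\leqslant(5h+\|Dh\|)/\tau_j,\label{est1}\\
\|D\xi_j\|&\leqslant W_j+\frac6{\tau_j\sqrt{\mu_j}}\leqslant\mathbf 1_{I_j}(h)+2^{-j}.\label{est2}
\end{align}
Fix $i_0$. By \eqref{est1}, $\sum_{i\leqslant i_0}\|D\xi_i(x)\|\to0$ as $\|x\|\to\infty$. By \eqref{est2} and the disjointness of the intervals,
\[
\sum_{i>i_0}\|D\xi_i(x)\|\leqslant1+2^{-i_0},\qquad\sum_{i>i_0,\ i\ne j}\|D\xi_i(x_j)\|\leqslant2^{-i_0}
\]
for $x,x_j\in U$. As $i_0$ is arbitrary, both claims follow, the first with the help of \eqref{liploc}.
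\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tsmooth}]
(i) In view of \eqref{LG}, it is enough to construct $f$ and prove ``$\leqslant$'' in \eqref{profile}. The space $X$ is Asplund, so Proposition~\ref{Prank} provides $(x_j,y_j)$ and $A_j$. Write $A_j=\|A_j\|\,a_j\otimes v_j$ with unit vectors $a_j,v_j$. Take $\theta$ from Proposition~\ref{Pbump}, and pass to a subsequence for which $|\theta(x_{j+1})|\leqslant|\theta(x_j)|/2$.

Let $(s_j)$ be a dense sequence in $[-1,1]$. Proposition~\ref{Pinterp} gives $f$ with $\lip f(\infty)\leqslant1$ and
\[
\|Df(x_j)-s_ja_j\otimes v_j\|\to0.
\]
Hence $\lip f(\infty)=1$. Given $t$, choose a subsequence along which $ts_j\to\min\{|t|,\rho\}$. Along it, (K2) yields
\[
\rg(F+tf)(x_j,y_j+tf(x_j))\leqslant\|A_j-tDf(x_j)\|\to\max\{\rho-|t|,0\}.
\]
Now \eqref{limsup} gives the required inequality.

If $\dim Y<\infty$, first pass to a subsequence with $v_j\to v$, and apply Proposition~\ref{Pinterp} with $v$ in place of every $v_j$.

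(ii) Let $f\in\FF(X,Y)$ be $C^k$, with $f(x_j)\ne0$ and $\|x_j\|\to\infty$. By Baire's theorem, some $y^*\in Y^*$ annihilates none of the $f(x_j)$. Then $y^*\circ f$ shows that $X$ has $(S_k)$.
\end{proof}

\section{Rational perturbations of semi-algebraic mappings}\label{S5}

A semi-algebraic $\Phi\in\FF(\R^n,\R^N)$ has $\ell(\Phi)=0$, because its derivative along a ray tends to $0$. Thus the perturbations in Theorem~\ref{Tlin} cannot be built from a semi-algebraic $\Phi$. Nevertheless, one can stay in this category by adapting the perturbation to $F$. We use the Tarski--Seidenberg theorem, the curve selection lemma and the basic properties of semi-algebraic functions of one variable; see \cite{BCR}.

\begin{theorem}[rational radius theorem at infinity]\label{Trat}
Let $F\colon\R^n\rightrightarrows\R^m$ have a closed semi-algebraic graph, let $\bar y\in J(F)$, and let $\rho:=\rg F(\infty,\bar y)<\infty$. The infimum in \eqref{radius} is attained by a rational function without real poles times a fixed vector.
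\end{theorem}

\begin{proof}
We may assume $\rho>0$. By \eqref{limsup} and (K3), there are regular normals to $\gph F$, at points tending to $(\infty,\bar y)$, that converge to some $(a,-w)$ with $\|a\|=\rho$ and $\|w\|=1$. The set of pairs consisting of a point of $\gph F$ and a regular normal at it is semi-algebraic. Curve selection therefore gives semi-algebraic functions of $s$, of class $C^1$ for large $s$, with
\[
(x^*(s),-y^*(s))\in\widehat N_{\gph F}(x(s),y(s)),\qquad\|x(s)\|=s,
\]
and $(y(s),x^*(s),y^*(s))\to(\bar y,a,w)$ as $s\to\infty$.

Let $u:=\lim x(s)/s$. The components of $x'$ and $y'$ have limits in $[-\infty,\infty]$, so l'H\^opital's rule gives $x'(s)\to u$ and $y'(s)\to0$. A regular normal is orthogonal to the velocity of any $C^1$ curve in the set through its base point. Hence $\langle x^*,x'\rangle=\langle y^*,y'\rangle$, and in the limit $\langle a,u\rangle=0$. In particular $n\geqslant2$, and we choose orthonormal coordinates with $u=e_1$ and $a=\rho e_2$.

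Let $P$ be a nonzero polynomial in $x_1,x_2$ of least degree such that $P(x(s))=0$ for all large $s$. By minimality, $\nabla P(x(s))\ne0$ for all large $s$. Since $\langle\nabla P(x(s)),x'(s)\rangle=0$ and $x'(s)\to e_1$,
\begin{equation}\label{e2}
\frac{\partial_2P\,\nabla P}{\|\nabla P\|^2}(x(s))\to e_2.
\end{equation}
A positive semi-algebraic function of $s$ decays at most polynomially. So there is an integer $K\geqslant1$ such that $\delta(x):=(1+\|x\|^2)^{-K}$ satisfies $\delta=o(\|\nabla P\|^2)$ along $x(s)$. For an integer $\nu\geqslant1$ put
\[
\mu(x):=(1+\|x\|^2)^\nu,\quad H:=\|\nabla P\|^2+\delta,\quad Q:=H+\mu P^2,\quad\xi:=\frac{P\,\partial_2P}{Q}.
\]
The function $\xi$ is rational and has no real poles. Differentiation gives
\[
\nabla\xi=\frac{H-\mu P^2}{Q^2}\,\partial_2P\,\nabla P+\frac PQ\Big[\nabla\partial_2P-\partial_2P\,\frac{\nabla H+P^2\nabla\mu}{Q}\Big].
\]
The first term has norm at most $1$. For the second, note that
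\[
\frac{|P|}Q\leqslant\frac1{2\sqrt{\delta\mu}},\qquad\frac1Q\leqslant\frac1\delta,\qquad\frac{P^2\|\nabla\mu\|}Q\leqslant\frac{\|\nabla\mu\|}{\mu}\leqslant\nu.
\]
So the square bracket is bounded by $1+\nu$ times a polynomial that does not depend on $\nu$. For $\nu$ large, both the second term and $\xi$ itself tend to $0$ at infinity. Thus $\xi\in\FF(\R^n,\R)$ and $\lip\xi(\infty)\leqslant1$.

Along $x(s)$ we have $\xi=0$, and $\nabla\xi=\partial_2P\,\nabla P/H\to e_2$ by \eqref{e2}. For $f:=-\rho\,\xi w$, the sum rule in (K3) gives
\[
D^*(F+f)(x(s),y(s))(y^*(s))\ni x^*(s)-\rho\langle w,y^*(s)\rangle\nabla\xi(x(s))\to0.
\]
By (K3) and \eqref{limsup}, $F+f$ is not regular at $(\infty,\bar y)$. Finally, $\lip f(\infty)\leqslant\rho$, so $f$ is a minimizer by \eqref{LG}.
\end{proof}

The hypothesis on $F$ cannot be dropped. The function $F=\sin$ on $\R$ has $\reg F(\infty,0)=1$, whereas every rational $f\in\FF(\R,\R)$ has $\lip f(\infty)=0$.

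\section{Strong metric regularity at infinity}\label{S6}

In \cite[Definition~4.1]{NP}, strong regularity at $(\infty,\bar y)$ means regularity together with the requirement that, for $y$ near $\bar y$, the set $F^{-1}(y)$ have at most one point outside a fixed ball. The last claim of Proposition~\ref{Ploc} shows that no admissible pair meets both conditions. We therefore ask for uniqueness only locally.

\begin{definition}
A mapping $F$ is \emph{locally strongly regular at} $(\infty,\bar y)$ if it is regular at $(\infty,\bar y)$ and, for some $R,r>0$, strongly regular at every $(x,y)\in\gph F$ with $\|x\|>R$ and $y\in\B_r(\bar y)$.
\end{definition}

The sine function has this property at $(\infty,0)$.

\begin{corollary}
Let $(F,\bar y)$ be admissible and let $F$ be locally strongly regular at $(\infty,\bar y)$. Under the respective hypotheses of Theorems~\ref{Tlin}, \ref{Tsmooth}{\rm(i)} and \ref{Trat}, their radius formulas remain valid, with the same minimizers, when loss of regularity is replaced by loss of local strong regularity.
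\end{corollary}

\begin{proof}
Let $f\in\FF(X,Y)$ and $\lip f(\infty)<\rg F(\infty,\bar y)$. By \eqref{liploc} and \eqref{limsup}, $\lip f(x)<\rg F(x,y)$ at all points of $\gph F$ close to $(\infty,\bar y)$. Then (K2) and \eqref{LG} show that $F+f$ is locally strongly regular at $(\infty,\bar y)$. This gives the lower bounds; for Theorem~\ref{Tlin}, recall that $\lip(L\Phi)(\infty)\leqslant\|L\|$. The minimizers found above destroy regularity, hence also the stronger property.
\end{proof}

\section{Conclusions}\label{S7}

In Euclidean spaces, the radius of metric regularity at infinity is attained by linear rank-one images of one fixed mapping, and preservation of length at infinity is exactly what this mapping must satisfy. In Banach spaces, the only obstacle to a smooth or analytic radius formula is the absence of nontrivial perturbations of that class.

We have evaluated $d(n,m)$ only in special cases. For $m\geqslant2$, we have also not determined the least dimension of a sufficient space of $C^1$ mappings. By Theorems~\ref{Tlin} and \ref{Tdim}, it lies between $\max\{d(n,m),n+1\}$ and $(n+1)m$.

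\end{document}
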